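\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\gns}{\mathrm{GNS}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
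\newcommand{\bM}{\mathbf{M}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}

\title{Polynomial Regression and Rounds of Adaptivity\\
in Agnostic Learning under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Kane, Pittas and Zarifis proved that a Boolean concept of $L^1$
approximation degree $d$ has Statistical Query (SQ) complexity $n^{\Omega(d)}$ for
agnostic learning under the Gaussian distribution. We ask how far this theorem
extends when there are more than two labels, and find that the answer depends on the
number of rounds of queries. For every low-dimensional multiclass concept of degree
$d$, we prove a lower bound of $n^{\tilde\Omega(d^{1/r})}$ against $r$-round
algorithms. The $r$-th root cannot be improved for any $r$: at small constant excess
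error, the $r$-round SQ complexity of $K$-class linear classifiers is
$n^{\tilde\Theta(K^{2/r})}$. Thus polynomial regression is essentially optimal for this
class in one round, and each further round lowers the exponent by a power of $K$.
For real-valued labels, we show that one-round algorithms for ReLUs have complexity
$n^{\Omega(1/\eps^{4/3})}$, which matches $L^2$ regression. This bound was previously
known only for correlational queries.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

An agnostic learner receives examples with arbitrary labels and must predict almost as
well as the best concept in a given class. We study this task for Gaussian examples and
a label set $[K]=\{1,\dots,K\}$.

\begin{definition}[Agnostic Multiclass Learning with Gaussian Marginals]
Let $\mathcal C$ be a class of functions $\R^n\to[K]$, and let $D$ be a distribution on
$\R^n\times[K]$ whose first marginal is the standard Gaussian $\cN_n$. The learner must
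output, with probability at least $2/3$, a function $h:\R^n\to[K]$ with
$\pr_D[h(\bx)\ne y]\le\opt+\eps$, where $\opt=\inf_{f\in\mathcal C}\pr_D[f(\bx)\neq y]$.
\end{definition}

The general-purpose method for this task is polynomial regression~\cite{KKMS08}. Its
cost is governed by the \emph{$L^1$ degree} $\deg_\eps(f)$. This is the least $d$ for
which there are polynomials $p_1,\dots,p_K$ of degree at most $d$ with
$\sum_j\|p_j-\one\{f=j\}\|_1\le\eps$.

For $K=2$, Diakonikolas, Kane, Pittas and Zarifis~\cite[Theorem 1.4]{DKPZ21} showed
that regression cannot be beaten in the Statistical Query (SQ) model~\cite{Kea98}. If a
class contains all rotations of a low-dimensional concept of degree $d$, then its SQ
complexity is $n^{\Omega(d)}$. Their theorem also shows that adaptivity is of
essentially no use for these classes. To explain this, we count rounds.

\begin{definition}[$r$-Round SQ Algorithm]
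Let $\mathcal Y$ be the label set. A query is a function
$q:\R^n\times\mathcal Y\to[-1,1]$. An oracle of tolerance $\tau$ may answer it with any
number within $\tau$ of $\E_D[q(\bx,y)]$. An \emph{$r$-round} algorithm submits $r$
batches of queries. Each batch may depend on the algorithm's coins and on the answers to
earlier batches. The algorithm must succeed for every such oracle.
\end{definition}

Rounds are the cost of interaction when the examples are held by many users, as in
locally private learning~\cite{KLNRS11}. Up to a constant factor in $\eps$, the
guarantee of regression takes only one round. Indeed, the degree-$d$ moments of each
label class determine $\E[p_y(\bx)]$, and hence they determine the error of every $f$
with $\deg_\eps(f)\le d$ to within $\eps$. These moments can all be requested at once.
The lower bound of \cite{DKPZ21} matches this while allowing any number of rounds.

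Their proof turns a dual witness for the degree into a label distribution whose
low-degree moments reveal nothing. That step relies on there being two labels. It is
also the step at which their bounds for real-valued labels stop being tight. This
leads to our question.
\begin{center}
\emph{How much of the optimality of polynomial regression survives beyond two labels?}
\end{center}

\subsection{Our Contributions}

\paragraph{Contributions for Multiclass Concepts}
Our main lower bound applies to an arbitrary concept $f:\R^m\to[K]$. We state it in
terms of the Gaussian noise sensitivity $\gns_\delta(f)=\pr[f(\bx)\neq f(\bx')]$, where
$\bx,\bx'$ are standard Gaussians with correlation $1-\delta$.

\begin{theorem}[Generic $r$-Round Lower Bound]\label{thm:main}
There are absolute constants $c,n_0>0$ for which the following holds. Let
$f:\R^m\to[K]$ and $\eps,\delta\in(0,1]$ satisfy $\gns_\delta(f)\ge3\eps$. Let $r,k$ be
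positive integers, put $L=\log(mr/\eps)$, and assume that either
\[
\text{\rm(a)}\quad L\le k\le \frac{c\,\delta^{-1/r}}{m^2r^2L}\,,
\qquad\text{or}\qquad
\text{\rm(b)}\quad r=1\ \text{ and }\ k\le c\,\delta^{-1/2}.
\]
Let $n\ge\max\{n_0,(2mrKk)^8\}$, and let $\mathcal C$ contain $\bx\mapsto f(\bW\bx)$ for
every $\bW\in\R^{m\times n}$ with orthonormal rows. Then every $r$-round SQ algorithm
that agnostically learns $\mathcal C$ to error $\opt+\eps$ with tolerance
$\tau\ge n^{-k/8}$ makes $2^{\Omega(n^{1/4})}$ queries. This remains true under the
promise $\opt\le1/10$.
\end{theorem}

If $d=\deg_{7\eps}(f)\ge\log(K/\eps)$, we may take $\delta=\log(K/\eps)/d$
(Lemma~\ref{lem:degree}). For fixed $m$ and $r$, part (a) therefore gives the lower bound
\[
n^{\tilde\Omega(d^{1/r})},
\]
where the tilde hides powers of $\log(K/\eps)$. In particular, among one-round
algorithms, regression has a near-optimal exponent for every concept of bounded
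dimension. Part (b) gives $n^{\tilde\Omega(\sqrt d)}$ for one round with no loss in $m$.

\medskip\noindent\textbf{\emph{Tightness of Theorem~\ref{thm:main}.}}
The root $d^{1/r}$ is the correct answer for a standard concept class. Let
$\mathcal L_K$ consist of the \emph{linear classifiers}
$\bx\mapsto\arg\max_{j\in[K]}(\langle\bw_j,\bx\rangle+t_j)$, with ties broken toward the
smallest index. Every partition of a line into $K$ intervals is a linear classifier. By
\cite[Proposition 3.2]{DKPZ21}, some such partition has degree $\Omega(K^2/\eps^2)$. A
verbatim extension of the Boolean theorem would thus give the lower bound
$n^{\Omega(K^2/\eps^2)}$. Two rounds already suffice to refute it.

\begin{theorem}[$r$-Round Learner for Linear Classifiers]\label{thm:upper}
For all $r\ge1$, $K\ge2$ and $\eps\in(0,1/2)$, there is an $r$-round SQ algorithm that
agnostically learns $\mathcal L_K$ to error $\opt+\eps$. Its number of queries, inverse
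tolerance and running time are at most $n^{O(k)}\,2^{\poly(rK/\eps)}$, where
\[
k=O\big(r^2K^{2/r}\log^3(rK/\eps)/\eps^2\big).
\]
\end{theorem}

Let $e_r(K,\eps)$ be the infimum of those $e$ such that, for all large $n$, the class
$\mathcal L_K$ can be learned in $r$ rounds with $n^e$ queries of tolerance $n^{-e}$.

\begin{corollary}[Round Hierarchy]\label{cor:hierarchy}
Fix a sufficiently small constant $\eps>0$. For every fixed $r\ge1$, as $K\to\infty$,
\[
\Omega(K^{2/r})\le e_r(K,\eps)\le O(K^{2/r}\log^3K).
\]
Moreover, $\Theta(\log K/\log\log K)$ rounds are necessary and sufficient for an exponent
that is polylogarithmic in $K$.
\end{corollary}

\paragraph{Contributions for Real-valued Concepts}
For real labels we follow \cite{DKPZ21} and measure error by
$\E[(h(\bx)-y)^2]^{1/2}$. Consider the ReLUs $\bx\mapsto\max\{0,\langle\bw,\bx\rangle\}$
with $\|\bw\|_2=1$. For this class, $L^2$ regression uses one round and has complexity
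$n^{O(1/\eps^{4/3})}$. The work \cite{DKPZ21} proves a matching lower bound for
correlational queries, and the weaker bound $n^{\Omega(1/\eps)}$ for general queries. We
close this gap for one round.

\begin{theorem}[One-Round Lower Bound for ReLUs]\label{thm:relu}
Let $\eps>0$ be sufficiently small and let $n\ge\eps^{-11}$. Every one-round SQ
algorithm that agnostically learns ReLUs under $\cN_n$ to $L^2$-error $\opt+\eps$ uses
tolerance $n^{-\Omega(1/\eps^{4/3})}$ or makes $2^{\Omega(n^{1/4})}$ queries. This holds
even when the label takes only three values, each of magnitude $O(\eps^{-4/3})$.
\end{theorem}

\begin{table}[ht]
\centering
\def\arraystretch{1.2}
\begin{tabular}{lccc}
\hline\hline
\textbf{Concept Class} & Rounds & Lower Bound & Upper Bound\\
\hline\hline
Rotations of a concept of degree $d$ & $1$ & $\tilde\Omega(d)$ & $O(d)$\\
Rotations of a concept of degree $d$ & $r$ & $\tilde\Omega(d^{1/r})$ & $O(d)$\\
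$K$-class linear classifiers & $r$ & $\Omega(K^{2/r})$ & $O(K^{2/r}\log^3K)$\\
ReLUs & $1$ & $\Omega(1/\eps^{4/3})$ & $O(1/\eps^{4/3})$ \cite{GGK20,DKPZ21}\\
\hline
\end{tabular}
\caption{Bounds on the exponent of $n$, for fixed $m$ and $r$. In the first two rows,
the lower and upper bounds refer to the degree at two different constant multiples of
$\eps$. In the third row, $\eps$ is a small constant.}
\end{table}

We do not determine the best dependence on $m$ in Theorem~\ref{thm:main}, or the
dependence of $e_r(K,\eps)$ on $\eps$ for $r\ge2$.

\subsection{Overview of Techniques}

\paragraph{Lower Bounds for Multiclass Concepts}
Suppose that the label usually specifies $\langle\bw,\bx\rangle$ to high precision. Then
low-degree moments reveal $\bw$ approximately, so we cannot hope to hide $\bw$
altogether. We limit instead how fast it can be learned. Take
\[
\bw\ \propto\ \bv_1+\theta\bv_2+\dots+\theta^{r-1}\bv_r+b\,\theta^r\bv_{r+1},
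\]
where the $\bv_\ell$ are random orthonormal vectors and $b$ is a random sign. Round
$\ell$ will reveal $\bv_\ell$ and nothing about the later terms. After $r$ rounds, $b$ is
still unknown. A noise-sensitive concept cannot be learned without it.

The main ingredient is a noisy addition channel (Proposition~\ref{prop:channel}). Given
$z$ and a shift $|a|\lesssim1/\sqrt k$, it usually outputs exactly $z+a$. Yet, for
Gaussian $z$, the correlation between any function of the output and any degree-$k$
polynomial in $z$ does not depend on $a$. We compute $\langle\bw,\bx\rangle$ by Horner's
rule and use the channel for each of the $r$ additions. This allows
$\theta\approx1/\sqrt k$. The two candidate targets then have correlation about
$1-k^{-r}$, which explains the $r$-th root.

\paragraph{Upper Bound for Linear Classifiers}
The learner maintains a low-dimensional subspace $V$. In each round it estimates the
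class probabilities, at fine resolution inside $V$ and at coarse resolution $\sigma$
outside $V$. It then adds the influential directions of these estimates to $V$.

Put $\lambda=K^{1/r}$ and consider a facet of the optimal classifier. If the distance
from its normal to $V$ shrinks by a factor of $\lambda$ in every round, then the facet
is finally resolved at scale $\sigma\lambda/K$. Otherwise, in some round the examples
with the relevant label look Gaussian in the missing direction, and only about a
$\sigma\lambda$ fraction of them lie near the facet. In both cases the total loss over
all labels is about $\sigma\lambda$, so degree $\sigma^{-2}\approx K^{2/r}$ suffices.

\paragraph{Lower Bound for Real-valued Concepts}
A one-round learner cannot ask about a direction that it has just discovered. We may
therefore put large labels on a thin slab around the kink of the ReLU and let the slab
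be visible. Only the signs of these labels need to be hidden.

\subsection{Comparison to Prior Work}

The Boolean characterization of \cite{DKPZ21} builds on the hidden-direction method
of~\cite{DKS17} and has an earlier analogue on the hypercube~\cite{DFTWW15}. Later work
sharpened the degree bounds for particular classes~\cite{HSSV22,PSW26}. We use the
correlation lemma of \cite{DKPZ21}. Part (b) of Theorem~\ref{thm:main} also uses their
idea of restricting to a random circle.

The closest works on multiclass and real-valued labels are \cite{DIKZ25,DIKR25}. They
learn multi-index models by growing a subspace from conditional moments, and they prove
SQ lower bounds from moment matching relative to one known subspace. They place no
limit on the number of rounds. Our construction nests $r$ such moment conditions in a
single distribution. For $\mathcal L_K$ and error $\opt+\eps$, the work \cite{DIKZ25}
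records the upper bound $n^{\poly(K/\eps)}$ and proves the lower bound $n^{\Omega(K)}$
when $\eps\le1/\poly(K)$. The faster algorithms of \cite{DIKZ25,DIM26,DKM26} for this
class have error $O(\opt)+\eps$ or larger. Our learner follows the subspace-growing
template. It takes the influence matrix of a regression polynomial from \cite{DKKTZ21},
and smoothing followed by truncation from \cite{FKV20,PSW26}. The new part is the
analysis of the progress made in each round.

Adaptivity is known to help SQ learners for masked parities~\cite{KLNRS11} and for
distribution-free learning with a margin~\cite{DF19,DF20}. Pointer chasing separates
consecutive numbers of rounds in local privacy~\cite{JMR20}. We are not aware of an
earlier tight round hierarchy for agnostic classification under Gaussian marginals.

Two standard devices appear in our proofs. Distributions whose characteristic functions
agree on an interval are used in statistical lower bounds; see, e.g.,~\cite{CJ10}. The
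second-moment argument in Proposition~\ref{prop:rounds} follows~\cite{Szo09}.

\subsection{Preliminaries}

\paragraph{Notation}
Logarithms are natural. Norms of functions are taken under the Gaussian measure. We
write $\phi$ for the density of $\cN_1$, and $H_i$, $H_J$ for the orthonormal univariate
and multivariate Hermite polynomials. For a finite signed measure $\nu$ on $\R$, we
write $\|\nu\|$ for its total variation norm and
$\hat\nu(\xi)=\int e^{\mathrm i\xi t}\dd\nu(t)$. The projection of $\bx$ onto a subspace
$V$ is $\bx_V$. Expanding each $\one\{f=j\}$ in the Hermite basis shows that
$\gns_\delta(f)$ is nondecreasing in $\delta\in[0,1]$.

\paragraph{Known Facts}
We use the Gaussian Poincar\'e inequality $\mathrm{Var}(g)\le\E\|\nabla g\|_2^2$ and the
hypercontractive bound $\|p\|_4\le3^{k/2}\|p\|_2$ for polynomials of degree at most $k$
(see~\cite{OD14}). We also need the following two results.

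\begin{fact}[{\cite[Lemma 2.3]{DKPZ21}}]\label{fact:cor}
Let $g\in L^2(\cN_s)$ be orthogonal to all polynomials of degree at most $k$. If
$\bW,\bW'\in\R^{s\times n}$ have orthonormal rows, then
$\E[g(\bW\bx)g(\bW'\bx)]\le\|\bW\bW'^\top\|_2^{k+1}\|g\|_2^2$.
\end{fact}

\begin{fact}[Nazarov's inequality; see \cite{CCK17}]\label{fact:naz}
Let $X_1,\dots,X_N$ be jointly Gaussian, with arbitrary means and with variances at
least $s^2>0$. Then $\max_iX_i$ lies in any given interval of length $t$ with
probability at most $(t/s)(\sqrt{2\log N}+2)$.
\end{fact}

\section{SQ Lower Bound for Multiclass Concepts: Proof of Theorem~\ref{thm:main}}

We begin with a criterion for hardness against $r$ rounds. Write
$\bz=(\bz_1,\dots,\bz_{r+1})\in(\R^m)^{r+1}$. A \emph{labeling rule} $P(y\mid\bz)$ assigns
to each $\bz$ a distribution on a fixed set of at most $K$ labels.

\begin{proposition}\label{prop:rounds}
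Let $n\ge\max\{n_0,(2mrKk)^8\}$, and let $P_{+1},P_{-1},P^{(1)},\dots,P^{(r)}$ be labeling
rules such that:
\begin{enumerate}
\item For $\ell<r$, the rule $P^{(\ell)}$ depends only on $\bz_1,\dots,\bz_\ell$.
\item For all $\ell\in[r]$, $b\in\{\pm1\}$, $y$ and $\bz_1,\dots,\bz_{\ell-1}$, the function
$(\bz_\ell,\dots,\bz_{r+1})\mapsto(P_b-P^{(\ell)})(y\mid\bz)$ is orthogonal to all
polynomials of degree at most $k$.
\end{enumerate}
For $\bU\in\R^{m(r+1)\times n}$ with orthonormal rows, let $D_{\bU,b}$ be the law of
$(\bx,y)$, where $\bx\sim\cN_n$ and $y\sim P_b(\cdot\mid\bU\bx)$. Suppose that, for every
$\bU$, no hypothesis is a correct output for both $D_{\bU,+1}$ and $D_{\bU,-1}$. Then an
$r$-round SQ algorithm with tolerance $\tau\ge n^{-k/8}$ that succeeds with probability
$2/3$ on each $D_{\bU,b}$ makes $2^{\Omega(n^{1/4})}$ queries.
\end{proposition}

\begin{proof}
We may assume that $\tau=n^{-k/8}$. Choose $\bU$ and $b$ uniformly and independently,
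and let $\bU_1,\dots,\bU_{r+1}$ be the consecutive blocks of $m$ rows of $\bU$. Fix the
coins of the algorithm. In the \emph{ideal run}, each query of round $\ell$ is answered
by its exact expectation under the rule $P^{(\ell)}(\cdot\mid\bU\bx)$. The ideal run does
not depend on $b$. By condition 1, its queries in round $\ell$ depend only on
$\bU_1,\dots,\bU_{\ell-1}$.

Condition on these blocks and on $b$, and fix a query $q$ of round $\ell$. The remaining
rows of $\bU$ form a uniformly random orthonormal system $\bW$ in a space of dimension at
least $n/2$. Put
\[
\Delta_{\bW}(\bx,y)=(P_b-P^{(\ell)})(y\mid\bU\bx),\qquad
\langle g,h\rangle=\sum_y\E_{\bx}[g(\bx,y)h(\bx,y)].
\]
The ideal answer differs from the true expectation by $\langle q,\Delta_{\bW}\rangle$. We
have $\langle q,q\rangle\le K$ and $\langle\Delta_{\bW},\Delta_{\bW}\rangle\le2$. Let $\bW'$
be an independent copy of $\bW$. By condition 2, we can apply Fact~\ref{fact:cor} for
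each value of $y,\bz_1,\dots,\bz_{\ell-1}$. This gives
\[
\langle\Delta_{\bW},\Delta_{\bW'}\rangle\le2\|\bW\bW'^\top\|_2^{k+1}.
\]
The square matrix $\bW\bW'^\top$ has at most $n^{1/8}$ rows. Each entry is distributed as
a coordinate of a random unit vector, so it exceeds $n^{-3/8}$ in magnitude with
probability at most $2e^{-n^{1/4}/4}$. Hence $\|\bW\bW'^\top\|_2\le n^{-1/4}$, except with
probability at most $p_0=2n^{1/4}e^{-n^{1/4}/4}$.

Let $\mathcal E$ be the event $\langle q,\Delta_{\bW}\rangle>\tau$, and let $p$ be its
probability. By Cauchy--Schwarz,
\[
p^2\tau^2\le\big\langle q,\E_{\bW}[\one_{\mathcal E}\Delta_{\bW}]\big\rangle^2
\le K\big(2p^2n^{-(k+1)/4}+2p_0\big)\le p^2\tau^2/2+2Kp_0 .
\]
Thus $p\le2\sqrt{Kp_0}/\tau$, and the same bound holds for $-q$. Since $K,k\le n^{1/8}$
and $n\ge n_0$, the ideal answer is invalid with probability at most $e^{-n^{1/4}/10}$.

Consider the oracle that returns the ideal answer when it is valid, and the true
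expectation otherwise. If the algorithm makes at most $Q$ queries, its run is the ideal
run except with probability $Qe^{-n^{1/4}/10}$. The output of the ideal run is correct for
at most one value of $b$. Averaging over the coins gives
$2/3\le1/2+Qe^{-n^{1/4}/10}$.
\end{proof}

\subsection{A Channel That Hides a Shift}

The following proposition is the core of the construction.

\begin{proposition}[Hiding Channel]\label{prop:channel}
There is an absolute constant $c_1>0$ with the following property. Let $k\ge1$ be an
integer, $R\ge1$, $\alpha\in(0,1/2)$, and $A=c_1\alpha/\sqrt{k+\log(R/\alpha)}$. There is a
Markov kernel $Q(z,a;\cdot)$ from $\R\times[-A,A]$ to $[-R,R]$ such that:
\begin{enumerate}
\item If $|z+a|\le R$, then $Q(z,a;\{z+a\})\ge1-2\alpha$.
\item For $0\le i\le k$, the signed measure $\E_{z\sim\cN_1}[H_i(z)Q(z,a;\cdot)]$ does not
depend on $a$.
\end{enumerate}
\end{proposition}

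We need three lemmas. The first hides the position of an atom from all low frequencies.

\begin{lemma}\label{lem:atom}
There is an absolute constant $c_0\in(0,1]$ such that, for all $\omega>0$ and
$\alpha\in(0,1)$, there are probability measures $\mu_a$ on $\R$, indexed by
$|a|\le A:=c_0\alpha/\omega$, with $\mu_a(\{a\})\ge1-\alpha$ and $\hat\mu_a=\hat\mu_0$ on
$[-\omega,\omega]$.
\end{lemma}

\begin{proof}
Fix a real Schwartz function $\kappa$ with $\hat\kappa=1$ on $[-1,1]$. Put
$\kappa_\omega(t)=\omega\kappa(\omega t)$ and $M(t)=\max_{|a|\le A}\kappa_\omega(t-a)$. Then
\[
\kappa_\omega(t)\le M(t)\le\kappa_\omega(t)+\int_{-A}^A|\kappa_\omega'(t-s)|\dd s .
\]
So $Z=\int M$ satisfies $1\le Z\le1+2A\omega\int|\kappa'|\le1+\alpha$ if $c_0$ is small.
Define
\[
\mu_a=Z^{-1}\Big(\delta_a+\big(M(t)-\kappa_\omega(t-a)\big)\dd t\Big),
\]
where $\delta_a$ is the point mass at $a$. This measure is nonnegative, has mass one, and
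gives mass $1/Z\ge1-\alpha$ to $a$. For $|\xi|\le\omega$, the transforms of $\delta_a$ and
$\kappa_\omega(\cdot-a)$ cancel, so $\hat\mu_a(\xi)=\hat M(\xi)/Z$.
\end{proof}

The second lemma shows that a measure without low frequencies has small low-degree
moments.

\begin{lemma}\label{lem:highpass}
If $\hat\nu=0$ on $[-\omega,\omega]$, then for all $u\in\R$ and $i\ge0$,
\[
\Big|\int(H_i\phi)(u-t)\dd\nu(t)\Big|\le2^ie^{-\omega^2/4}\|\nu\|.
\]
\end{lemma}

\begin{proof}
We have $H_i\phi=(-1)^i\phi^{(i)}/\sqrt{i!}$, so its Fourier transform has modulus
$|\xi|^ie^{-\xi^2/2}/\sqrt{i!}$. The inequality $(\xi^2/4)^i/i!\le e^{\xi^2/4}$ bounds
this by $2^ie^{-3\xi^2/8}$. By Fourier inversion, the left side is at most
\[
\frac{\|\nu\|}{2\pi}\int_{|\xi|>\omega}2^ie^{-3\xi^2/8}\dd\xi
\le2^ie^{-\omega^2/4}\|\nu\|\cdot\frac{\sqrt{8\pi}}{2\pi}.\qedhere
\]
\end{proof}

The third lemma lets us cancel small moments exactly by a bounded correction.

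\begin{lemma}\label{lem:dual}
There are functions $\psi_0,\dots,\psi_k:\R\to[-3^k,3^k]$ with
$\E[\psi_iH_j]=\one\{i=j\}$ for $0\le i,j\le k$.
\end{lemma}

\begin{proof}
Let $p$ have degree at most $k$. H\"older's inequality gives
$\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$, and hypercontractivity then gives
$\|p\|_2\le3^k\|p\|_1$. So the functional $p\mapsto\E[pH_i]$ has norm at most $3^k$ on this
subspace of $L^1$. Extend it by the Hahn--Banach theorem, and let $\psi_i\in L^\infty$
represent the extension.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:channel}]
Let $\omega=C\sqrt{k+\log(R/\alpha)}$ and $\beta=2^{k+1}e^{-\omega^2/4}$. For a large
absolute constant $C$,
\begin{equation}\label{eq:small}
4R\beta(k+1)3^k\le\alpha .
\end{equation}
Put $c_1=c_0/C$, and take the measures $\mu_a$ from Lemma~\ref{lem:atom}. Let $\cut(u)=u$
if $|u|\le R$, and $\cut(u)=0$ otherwise. Let $Q^0(z,a;\cdot)$ be the law of $\cut(z+t)$
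for $t\sim\mu_a$. The failure of $Q^0$ to have property 2 is measured by
\[
\nu_{i,a}=\E_z\big[H_i(z)\big(Q^0(z,a;\cdot)-Q^0(z,0;\cdot)\big)\big],\qquad 0\le i\le k.
\]
Substituting $u=z+t$ shows that $\nu_{i,a}$ is the image under $\cut$ of the signed
measure with density
\[
G(u)=\int(H_i\phi)(u-t)\dd(\mu_a-\mu_0)(t).
\]
Lemma~\ref{lem:highpass} gives $|G|\le\beta$. Also $\int G=0$, so
$|\int_{|u|>R}G|\le2R\beta$. Thus $\nu_{i,a}$ has total mass zero and
$|\nu_{i,a}|\le4R\beta\,\varpi$, where $\varpi$ is the equal mixture of $\delta_0$ and the
uniform distribution on $[-R,R]$. Define
\[
Q(z,a;\cdot)=(1-\alpha)Q^0(z,a;\cdot)
+\Big(\alpha\varpi-(1-\alpha)\sum_{i=0}^k\psi_i(z)\,\nu_{i,a}\Big).
\]
By \eqref{eq:small}, the term in large parentheses is a nonnegative measure of mass
$\alpha$. So $Q$ is a Markov kernel. If $|z+a|\le R$, it gives mass at least
$(1-\alpha)^2\ge1-2\alpha$ to $z+a$. Finally, for $i\le k$, Lemma~\ref{lem:dual} gives
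\[
\E_z[H_i(z)Q(z,a;\cdot)]=(1-\alpha)\E_z[H_i(z)Q^0(z,0;\cdot)]+\alpha\one\{i=0\}\varpi,
\]
which does not depend on $a$.
\end{proof}

\subsection{The Hard Family}

\begin{proof}[Proof of Theorem~\ref{thm:main} under assumption (a)]
Note that $\eps\le1/3$, so $L\ge1$. Put
\[
\alpha=\frac1{40mr},\qquad R=2\sqrt{\log(40mr/\eps)},\qquad\theta=\delta^{1/(2r)},
\]
and take $Q$ and $A$ from Proposition~\ref{prop:channel}. We have $R=O(\sqrt L)$ and
$\log(R/\alpha)=O(L)=O(k)$, so $A=\Omega(1/(mr\sqrt k))$. For small $c$, assumption (a)
therefore gives $\theta R\le A$ and $\theta\le1/2$.

\emph{The targets.} For $b\in\{\pm1\}$, define $\bu_{r+1}=b\bz_{r+1}$ and
$\bu_\ell=\bz_\ell+\theta\bu_{\ell+1}$ for $\ell=r,\dots,1$. Let
$s^2=\sum_{\ell=0}^r\theta^{2\ell}\in[1,2]$. With $\bz=\bU\bx$, the function
$F_b(\bx)=f(\bu_1/s)$ belongs to $\mathcal C$. The two versions of $\bu_1/s$ are standard
Gaussians with correlation $1-2\delta/s^2$, and $\delta\le2\delta/s^2\le1$. Therefore
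\begin{equation}\label{eq:far}
\pr[F_{+1}(\bx)\ne F_{-1}(\bx)]\ge\gns_\delta(f)\ge3\eps .
\end{equation}

\emph{The labels.} The rule $P_b$ runs the same recursion through the channel. Set
$\bY_{r+1}=\cut(b\bz_{r+1})$, coordinate by coordinate. For $\ell=r,\dots,1$, draw the
coordinates of $\bY_\ell\in[-R,R]^m$ independently, with
\[
Y_{\ell,j}\sim Q(z_{\ell,j},\,\theta Y_{\ell+1,j};\,\cdot).
\]
The shifts are admissible because $\theta R\le A$. The label is $y=f(\bY_1/s)$.

\emph{The moment conditions.} Let $P^{(\ell)}$ be the rule obtained by starting the
recursion from $\bY_{\ell+1}=0$. It depends only on $\bz_1,\dots,\bz_\ell$, which is
condition 1 of Proposition~\ref{prop:rounds}.

For condition 2, fix $b$, $y$, every block of $\bz$ other than $\bz_\ell$, and the value of
$\bY_{\ell+1}$, whose law does not involve $\bz_\ell$. Let $g(\bY_\ell)$ be the probability
that the rest of the recursion produces $y$. The function $g$ is the same for $P_b$ and
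$P^{(\ell)}$, and it does not involve $\bz_\ell$ or $\bY_{\ell+1}$. For $|J|\le k$, the
correlation of $H_J(\bz_\ell)$ with the probability of $y$ is the integral of $g$ against
\[
\bigotimes_{j=1}^m\E_z\big[H_{J_j}(z)\,Q(z,\theta Y_{\ell+1,j};\cdot)\big].
\]
By Proposition~\ref{prop:channel}, this measure is unchanged when $\bY_{\ell+1}$ is
replaced by $0$. Averaging over $\bY_{\ell+1}$ gives
$\E_{\bz_\ell}[H_J(\bz_\ell)(P_b-P^{(\ell)})(y\mid\bz)]=0$. This holds for every value of the
later blocks, so condition 2 follows.

\emph{No common hypothesis.} Fix $b$, and call $\bx$ \emph{typical} if all coordinates of
$\bu_1,\dots,\bu_{r+1}$ lie in $[-R,R]$. Each coordinate has variance at most $2$. So $\bx$
fails to be typical with probability at most $2m(r+1)e^{-R^2/4}\le\eps/10$. For typical
$\bx$, all $mr$ additions are exact with probability at least $1-2\alpha mr=0.95$, and
then $y=F_b(\bx)$. It follows that $\opt\le0.05+\eps/10\le1/10$. It also follows that every
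$h$ satisfies
\[
\pr[h(\bx)\ne y]-\pr[F_b(\bx)\ne y]\ge0.9\big(\pr[h\ne F_b]-\eps/10\big)-\eps/10 .
\]
Thus error $\opt+\eps$ under $D_{\bU,b}$ forces $\pr[h\ne F_b]<1.4\eps$. By
\eqref{eq:far}, this cannot hold for both signs. Proposition~\ref{prop:rounds} completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under assumption (b)]
Here we hide an angle. Apply Lemma~\ref{lem:atom} with $\omega=k$ and $\alpha=1/20$, so that
$A=c_0/(20k)$. Consider the label $f(\bz_1\cos t+\bz_2\sin t)$. The rule $P_b$ draws
$t\sim\mu_{bA}$, and the rule $P^{(1)}$ draws $t\sim\mu_0$. For a polynomial $p$ of degree at
most $k$, rotation invariance gives
\[
\E\big[p(\bz_1,\bz_2)\one\{f(\bz_1\cos t+\bz_2\sin t)=y\}\big]
=\E\big[p(\bu\cos t-\bv\sin t,\ \bu\sin t+\bv\cos t)\one\{f(\bu)=y\}\big],
\]
where $\bu,\bv\sim\cN_m$ are independent. The right side is a trigonometric polynomial in
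$t$ of degree at most $k$. Its integral against $\mu_a$ is therefore independent of $a$.
This proves condition 2, and condition 1 is vacuous.

At every $\bx$, the label equals $F_b(\bx)=f(\bz_1\cos A+b\bz_2\sin A)$ with probability at
least $0.95$. For small $c$ we have $\delta\le A^2\le1-\cos2A\le1$, so \eqref{eq:far} holds
again. We conclude as in case (a).
\end{proof}

\section{Tight Bounds for Multiclass Linear Classifiers}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $p_j(\bx)=\pr[y=j\mid\bx]$. We use the parameters
\[
\lambda=K^{1/r},\qquad\Lambda=\sqrt{2\log(40K^2/\eps)},\qquad\Gamma=\sqrt{2\log K}+2,
\]
\[
\sigma=\frac{\eps}{80r\lambda\Lambda\Gamma},\qquad\eta=\frac{\eps}{30rK},\qquad
k=\Big\lceil\frac{2\log(2/\eta)}{\sigma^2}\Big\rceil .
\]
The value of $k$ is as stated in the theorem. The algorithm constructs subspaces
$\{0\}=V_1\subseteq\dots\subseteq V_r$. For an independent $\bg\sim\cN_n$, define
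\begin{equation}\label{eq:noise}
\bx^{(\ell)}=\sqrt{1-(\sigma/K)^2}\,\bx_{V_\ell}+(\sigma/K)\,\bg_{V_\ell}
+\sqrt{1-\sigma^2}\,\bx_{V_\ell^\perp}+\sigma\,\bg_{V_\ell^\perp},
\end{equation}
and let $T_\ell g(\bx)=\E_{\bg}[g(\bx^{(\ell)})]$. The pair $(\bx,\bx^{(\ell)})$ is
exchangeable. Hence, for bounded $g$,
\begin{equation}\label{eq:adjoint}
\E[\one\{y=j\}\,g(\bx^{(\ell)})]=\E[(T_\ell p_j)\,g].
\end{equation}

\paragraph{The Algorithm}
For $\ell=1,\dots,r$, do the following.
\begin{enumerate}
\item With one batch of queries, find polynomials $q_{\ell,1},\dots,q_{\ell,K}$, of degree
at most $k$ in $\bx_{V_\ell^\perp}$, such that $\|q_{\ell,j}-T_\ell p_j\|_2\le\eta$.
\item If $\ell<r$, form
$\bM_\ell=\sum_j\E[(\nabla q_{\ell,j})_{V_\ell^\perp}(\nabla q_{\ell,j})_{V_\ell^\perp}^\top]$.
Obtain $V_{\ell+1}$ by adding to $V_\ell$ the eigenvectors of $\bM_\ell$ whose eigenvalues
exceed $\eta^2/K$.
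\end{enumerate}
Let $h_0=\arg\max_jq_{r,j}$. On input $\bx$, predict $h_0(\bx^{(r)})$. We remove the
randomness from this prediction at the end of the proof.

\begin{lemma}\label{lem:cost}
The algorithm can be implemented within the bounds of Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
Since $\sum_j\|T_\ell p_j\|_2^2\le1$, we have
$\mathrm{tr}\,\bM_\ell\le k\sum_j\|q_{\ell,j}\|_2^2\le4k$. So
$\dim V_\ell\le4rkK/\eta^2$.

Use a Hermite basis adapted to $V_\ell\oplus V_\ell^\perp$. This basis diagonalizes
$T_\ell$. The eigenvalue of $H_J$ is at most $e^{-k\sigma^2/2}\le\eta/2$ if its degree
exceeds $k$ in $V_\ell^\perp$ or exceeds $K^2k$ in $V_\ell$. Discarding these terms costs at
most $\eta/2$ in $L^2$. The number of remaining terms is
\[
N\le(n+1)^k(\dim V_\ell+1)^{K^2k}\le n^k2^{\poly(rK/\eps)}.
\]
To estimate $\E[\one\{y=j\}H_J(\bx)]$, clip $H_J$ to $[-B,B]$, divide by $B$, and use
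tolerance $B^{-2}$. Since $\E[H_J^2]=1$, the total error is at most $2/B$. With
$B=4\sqrt N/\eta$, these errors contribute at most $\eta/2$ in $L^2$. The matrix $\bM_\ell$
is computed from the Hermite coefficients without further queries.
\end{proof}

The next lemma says that each smoothed label class looks Gaussian in the directions that
the algorithm did not add. Let $\E_W$ denote averaging over $\bx_W$, with $\bx_{W^\perp}$
fixed.

\begin{lemma}\label{lem:gaussian}
Let $\ell<r$, and let $W\subseteq V_{\ell+1}^\perp$ have dimension at most $K$. If
$g:\R^n\to[0,1]$ satisfies $\E_Wg\le\beta$ everywhere, then
$\E[\one\{y=j\}\,g(\bx^{(\ell)})]\le\beta\pr[y=j]+2\eta$.
\end{lemma}

\begin{proof}
Write $q=q_{\ell,j}$. Every unit vector $\bv\in W$ has $\bv^\top\bM_\ell\bv\le\eta^2/K$. So
the Poincar\'e inequality gives $\|q-\E_Wq\|_2\le\eta$, and
\[
\E[q\,(g-\E_Wg)]=\E[(q-\E_Wq)\,g]\le\eta .
\]
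Replacing $q$ by $T_\ell p_j$ on the left costs at most another $\eta$. Finally,
$\E[(T_\ell p_j)\E_Wg]\le\beta\pr[y=j]$, because $T_\ell p_j$ is nonnegative with mean
$\pr[y=j]$. Now apply \eqref{eq:adjoint}.
\end{proof}

We can now show that the final smoothing does little harm to any linear classifier.

\begin{proposition}\label{prop:stable}
Every $f\in\mathcal L_K$ satisfies
$\pr[f(\bx)=y,\ f(\bx^{(r)})\ne y]\le\eps/5+2rK\eta$.
\end{proposition}

\begin{proof}
Fix a label $j$ such that $\{f=j\}$ has positive measure. Up to a null set, this set is
defined by at most $K$ constraints $\langle\bw,\bx\rangle\le t$ with $\|\bw\|_2=1$. The
\emph{type} of a constraint is the least $\ell<r$ with
$\|\bw_{V_{\ell+1}^\perp}\|_2>\lambda^{-\ell}$. If there is no such $\ell$, the type is $r$.
A constraint of type $\ell$ has $\|\bw_{V_{\ell'}^\perp}\|_2\le\lambda^{1-\ell}$ for all
$\ell'\ge\ell$. For such $\ell'$, the variable $\langle\bw,\bx^{(\ell')}-\bx\rangle$ is a
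centered Gaussian with variance at most
\[
2(\sigma/K)^2+2\sigma^2\lambda^{2-2\ell}\le4\sigma^2\lambda^{2-2\ell}.
\]
Put $b_\ell=2\Lambda\sigma\lambda^{1-\ell}$. Let $\mathcal G$ be the event that, for every
label, every $\ell$ and every constraint of type $\ell$, this variable has magnitude at most
$b_\ell$ for both $\ell'=\ell$ and $\ell'=r$. A union bound gives
$\pr[\mathcal G^c]\le4K^2e^{-\Lambda^2/2}=\eps/10$.

Let $M_{j,\ell}(\bx)$ be the maximum of $\langle\bw,\bx\rangle-t$ over the constraints of
label $j$ and type $\ell$; empty types are ignored. Suppose that $\mathcal G$ holds,
$f(\bx)=y=j$, and $f(\bx^{(r)})\ne j$. Then, almost surely,
$M_{j,\ell}(\bx)\le0<M_{j,\ell}(\bx^{(r)})$ for some $\ell$. This implies
$|M_{j,\ell}(\bx)|\le b_\ell$, and hence $|M_{j,\ell}(\bx^{(\ell)})|\le2b_\ell$. It remains to
bound the sum of the probabilities
\[
a_{j,\ell}=\pr\big[y=j,\ |M_{j,\ell}(\bx^{(\ell)})|\le2b_\ell\big].
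\]

For $\ell<r$, let $W$ be spanned by the vectors $\bw_{V_{\ell+1}^\perp}$ of the constraints
of label $j$ and type $\ell$. Given $\bx_{W^\perp}$, each of the corresponding linear forms
has standard deviation greater than $\lambda^{-\ell}$. By Fact~\ref{fact:naz}, the function
$g=\one\{|M_{j,\ell}|\le2b_\ell\}$ satisfies
\[
\E_Wg\le4b_\ell\lambda^\ell\Gamma=8\Lambda\sigma\lambda\Gamma=\eps/(10r).
\]
Lemma~\ref{lem:gaussian} now gives $\sum_ja_{j,\ell}\le\eps/(10r)+2K\eta$.

For $\ell=r$, we drop the condition $y=j$ and apply Fact~\ref{fact:naz} to
$\bx^{(r)}\sim\cN_n$. Since $K=\lambda^r$, we get
$\sum_ja_{j,r}\le4Kb_r\Gamma=\eps/(10r)$. Summing over $\ell$ and adding
$\pr[\mathcal G^c]$ proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $f\in\mathcal L_K$. By the definition of $h_0$, we have
$\sum_jq_{r,j}(\one\{h_0=j\}-\one\{f=j\})\ge0$ pointwise. Replace each $q_{r,j}$ by $T_rp_j$
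and take expectations. By \eqref{eq:adjoint} and Proposition~\ref{prop:stable},
\[
\pr[h_0(\bx^{(r)})=y]\ge\pr[f(\bx^{(r)})=y]-K\eta\ge\pr[f(\bx)=y]-3\eps/10 .
\]
So the randomized prediction has error at most $\opt+3\eps/10$.

To obtain a deterministic hypothesis, cut $\R^n$ into $N_0=\lceil3/\eps^2\rceil$ parallel
slabs of equal Gaussian measure. Draw one independent vector $\bg$ for each slab, and use
it in \eqref{eq:noise} for all points of that slab. The error of the resulting hypothesis
has the same mean as before. It is a sum of $N_0$ independent terms in $[0,1/N_0]$. By
Chebyshev's inequality, it exceeds its mean by $\eps/2$ with probability at most $1/3$.
Lemma~\ref{lem:cost} gives the complexity.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hierarchy}}

Let $f:\R\to[K]$ number the intervals cut out by the points $1/K,\dots,(K-1)/K$. Then
$f(t)=\arg\max_j\big(jt-\sum_{i<j}i/K\big)$, so all rotations of $f$ lie in $\mathcal L_K$.
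By Lemma~\ref{lem:slabs}, for small $\eps$ we have $\gns_\delta(f)\ge3\eps$ with
$\delta=O(\eps^2/K^2)$. Theorem~\ref{thm:main}(a), with $m=1$, gives
$e_r(K,\eps)\ge k/8$ for an integer
\[
k=\Theta\Big(\frac{(K/\eps)^{2/r}}{r^2\log(r/\eps)}\Big),
\]
provided that this quantity is at least a large constant multiple of $\log(r/\eps)$. For
fixed $r$ and $\eps$, this is the lower bound $\Omega(K^{2/r})$. The upper bound is
Theorem~\ref{thm:upper}.

If $r\le\log K/(C\log\log K)$ for a constant $C\ge2$, the same formula gives
$k\ge(\log K)^{2C-3}$ for large $K$. So a polylogarithmic exponent requires
$\Omega(\log K/\log\log K)$ rounds. Conversely, $r=\lceil\log K/\log\log K\rceil$ gives
$K^{2/r}\le\log^2K$, and the exponent in Theorem~\ref{thm:upper} is then polylogarithmic.
\qed

\section{Lower Bound for Real-Valued Functions: Proof of Theorem~\ref{thm:relu}}

The general SQ lower bound in \cite[Theorem 1.7]{DKPZ21} uses a bounded witness $g$ with
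$\E[fg]\gtrsim\eps$. Against one round, the required correlation is smaller by a factor
of $\|g\|_1^{1/2}$.

\begin{proposition}\label{prop:real}
Let $f:\R^m\to\R$ satisfy $\|f\|_2\le1$, and let $\eps\le1/5$. Suppose that
$g:\R^m\to[-1,1]$ is orthogonal to all polynomials of degree at most $k$ and satisfies
$\E[fg]\ge8\eps\|g\|_1^{1/2}>0$. Let $n\ge\max\{n_0,(6mk)^8\}$. Then every one-round SQ
algorithm with tolerance at least $n^{-k/8}$ that learns the rotations of $f$ to
$L^2$-error $\opt+\eps$ makes $2^{\Omega(n^{1/4})}$ queries. The labels can be taken in
$\{0,\pm B\}$, where $B=2/\E[fg]$.
\end{proposition}

\begin{proof}
For $b\in\{0,\pm1\}$, define
\[
P_b(\pm B\mid\bz)=\tfrac12\big(|g(\bz_1)|\pm b\,g(\bz_1)\big),\qquad
P_b(0\mid\bz)=1-|g(\bz_1)| .
\]
With $r=1$ and $P^{(1)}=P_0$, conditions 1 and 2 of Proposition~\ref{prop:rounds} hold.
Put $S=\E[y^2]=B^2\|g\|_1$, and note that $\sqrt S\le1/(4\eps)$. Under $D_{\bU,b}$, the
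squared error of $h$ is
\[
S-2bB\,\E[h(\bx)g(\bz_1)]+\|h\|_2^2 .
\]
Its sum over $b=\pm1$ is at least $2S$.

Let $\opt_b$ be the optimal error under $D_{\bU,b}$. The concept $f(\bz_1)$ shows that
$\opt_{+1}^2\le S-3$. Since $\E[g]=0$, the concept $f(\bz_2)$ shows that
$\opt_{-1}^2\le S+1$. If one hypothesis were correct for both signs, we would obtain
\[
2S\le\sum_{b=\pm1}(\opt_b+\eps)^2\le2S-2+4\eps(\sqrt S+1)+2\eps^2\le2S-1+4\eps+2\eps^2 .
\]
This is false for $\eps\le1/5$. So Proposition~\ref{prop:rounds} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Fix a real Schwartz function $X\neq0$ whose Fourier transform is even, nonnegative, and
supported in $1\le|\xi|\le2$. Then $X(0)>0$. Scale $X$ so that $|X''|\le1/2$, and put
$g_0(t)=X''(\omega t)$. We have $\|g_0\|_1=O(1/\omega)$. Integration by parts gives
$\int_0^\infty uX''(u)\dd u=X(0)$. Hence, as $\omega\to\infty$,
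\[
\E[\relu\cdot g_0]=\omega^{-2}\int_0^\infty uX''(u)\phi(u/\omega)\dd u
=\big(\phi(0)X(0)+o(1)\big)\,\omega^{-2}.
\]
Let $k=\lfloor\omega^2/20\rfloor$ and $g=g_0-\sum_{i\le k}\E[g_0H_i]\,\psi_i$, with $\psi_i$
from Lemma~\ref{lem:dual}. Then $g$ is orthogonal to all polynomials of degree at most $k$.
The function $g_0$ is even and has no frequencies in $[-\omega,\omega]$. So
Lemma~\ref{lem:highpass}, with $u=0$, gives
\[
\sup|g-g_0|\le O\big((k+1)6^ke^{-\omega^2/4}\big)=e^{-\Omega(\omega^2)} .
\]
For large $\omega$, it follows that $|g|\le1$, $\|g\|_1=O(1/\omega)$ and
$\E[\relu\cdot g]=\Theta(\omega^{-2})$. Therefore
$\E[\relu\cdot g]/\|g\|_1^{1/2}=\Omega(\omega^{-3/2})$. This ratio is at least $8\eps$ when
$\omega$ is a small constant multiple of $\eps^{-2/3}$. Proposition~\ref{prop:real} now
applies with $k=\Theta(\eps^{-4/3})$ and $B=O(\eps^{-4/3})$. For small $\eps$, its condition
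on $n$ follows from $n\ge\eps^{-11}$.
\end{proof}

\appendix

\section{Omitted Proofs on Noise Sensitivity}

The first lemma is the argument of \cite{FKV20,PSW26}, applied to each label.

\begin{lemma}\label{lem:degree}
Let $f:\R^m\to[K]$ and $d=\deg_{7\eps}(f)\ge\log(K/\eps)$. Then $\gns_\delta(f)\ge3\eps$ for
$\delta=\log(K/\eps)/d$.
\end{lemma}

\begin{proof}
Let $f_j=\one\{f=j\}$, and let $T$ be the noise operator with correlation $1-\delta$.
Pointwise, $\sum_j|f_j-Tf_j|=2(1-Tf_{f(\bx)}(\bx))$. So
$\sum_j\|f_j-Tf_j\|_1=2\gns_\delta(f)$. Truncating the Hermite expansions of the $Tf_j$ at
degree $d-1$ adds a total error of at most $K(1-\delta)^d\le\eps$. Since degree $d-1$ does
not achieve error $7\eps$, we have $2\gns_\delta(f)+\eps>7\eps$.
\end{proof}

\begin{lemma}\label{lem:slabs}
Let $K\ge2$, and let $f:\R\to[K]$ number the intervals cut out by $1/K,\dots,(K-1)/K$. Then
$\gns_\delta(f)=\Omega(K\sqrt\delta)$ for $\delta\le1/K^2$.
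\end{lemma}

\begin{proof}
The $K-1$ intervals $(j/K-\sqrt\delta,\,j/K)$ are disjoint subsets of $[0,1]$. Their union
has Gaussian measure at least $(K-1)\sqrt\delta\,\phi(1)$. Write
$x'=(1-\delta)x+\sqrt{2\delta-\delta^2}\,G$, with $G\sim\cN_1$ independent of $x$. If $x$ lies
in the $j$-th interval and $G>2$, then $x'>x-\delta+2\sqrt\delta>j/K$, so $f(x')\ne f(x)$.
\end{proof}

\end{document}
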